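# Behaviour Policies and Second Moments: A Short Proof of Variance Reduction for Off-Policy Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A return can often be estimated with less variance by following a designed behaviour policy than by following the target policy. Goodall, Hamel-De le Court and Belardinelli (2025) state a quantitative version of this for discounted problems. We give a proof consisting of one induction on second moments, followed by Fatou's lemma. The statement needs a correction: as printed, it concerns a TD($\lambda$) return with a value baseline, and a two-action example shows that this version is false. We prove the bound, with the same behaviour policy and the same gain, for the per-decision return, which is the estimator their calculation describes. A change of reward then gives the corresponding result for their TD($\lambda$) return, for every $\lambda$, under a recentred behaviour policy. Both bounds hold with equality.

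## Introduction

Policy-gradient methods in reinforcement learning (RL) depend on sampled returns, and noisy returns make for noisy updates. One remedy is to change the policy that gathers the data. Liu and Zhang (2024) designed such a policy, $\hat\mu$, for finite-horizon evaluation. Goodall, Hamel-De le Court and Belardinelli (2025), hereafter GHB, use it in discounted online RL. Their main guarantee (their Theorem 2) says that $\hat\mu$ lowers the variance of the return estimate by an explicit amount $\epsilon(s)$.

Their argument uses a separate unbiasedness theorem, the zero-variance lemma of importance sampling (IS), a variance Bellman operator, an auxiliary action-value function, and uniqueness of fixed points. We need none of these. The function that defines $\hat\mu$ is the second moment of the return, so it is enough to square the one-step recursion of the estimator.

**Contributions.** Our main contribution is a short, self-contained proof of variance reduction, which yields unbiasedness in the same induction (Theorem 1). It covers general state and action spaces, rewards of either sign, and unbounded IS ratios. We also show that the printed statement of GHB is false, so that either the estimator or the policy must change. Theorem 1 keeps their policy and their $\epsilon$, while Theorem 3 keeps their estimator. Finally, Theorem 2 shows that $\epsilon$ is the exact gain. It is not needed for the inequality.

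## Related Work

**Variance Reduction and Off-policy RL.** Per-decision importance sampling (PDIS) is due to Precup, Sutton and Singh (2000). The estimator of GHB is a relative of V-trace (Espeholt et al. 2018) and weights whole TD errors. This is known to add a control variate to PDIS (De Asis and Sutton 2018; Graves and Ghiassian 2022), and that control variate drives our counterexample. Jain, Hanna and Precup (2024) study a related behaviour policy update in discounted problems. They obtain existence of the variance under the condition $\gamma^2\mathbb E_\mu[\rho^2]<1$, which $\hat\mu$ need not satisfy.

**Off-policy evaluation.** The closest earlier result is that of Liu and Zhang (2024), to whom $\hat\mu$ and the finite-horizon form of Theorem 1 are due. They use backward induction on a recursion derived from the law of total variance. An extended version (Liu, Chen, Ma and Zhang, n.d.) reports an exact expression for the gain, again for a finite horizon and finitely many actions. The principle behind Theorem 3, that the behaviour policy should be matched to the baseline, appears in Liu, Chen and Zhang (2025).

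Our tools are classical. Recursions for the second moment of a return go back to Sobel (1982), and square-root sampling rules are standard (Owen 2013). The induction follows the pattern of policy improvement (Howard 1960). It can also be read as a Lyapunov bound of the kind used in simulation (Blanchet and Glynn 2008; Awad, Glynn and Rubinstein 2013), with the on-policy second moment as the Lyapunov function. No result from these works is assumed below.

## Background

This section fixes notation, recalls the claim of GHB, and shows why it must be amended.

### Preliminaries for RL

Consider a Markov decision process (MDP) with measurable state and action spaces, a discount $\gamma\in[0,1)$, and bounded measurable rewards $R_{k+1}=r(S_k,A_k,S_{k+1})$. Policies are stationary, so we start at time $0$. Conditioning on $s$, or on $s,a$, refers to $S_0$ and $A_0$.

Fix a target policy $\pi$ and let $G:=\sum_{k\ge0}\gamma^kR_{k+1}$. We use its first two moments,
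$$
\begin{aligned}
q(s,a)&:=\mathbb E_\pi[G\mid s,a], & v(s)&:=\mathbb E_\pi[G\mid s],\\
\hat q(s,a)&:=\mathbb E_\pi[G^2\mid s,a], & m(s)&:=\mathbb E_\pi[G^2\mid s].
\end{aligned}
$$
Write $\mathbb V$ for variance and $\sigma^2(s):=\mathbb V_\pi(G\mid s)=m(s)-v^2(s)$.

GHB take rewards $r(s,a)$ and define $\hat q(s,a)$ as
$$
q^2(s,a)+\mathbb V(\gamma v(S_1)\mid s,a)+\gamma^2\,\mathbb E[\sigma^2(S_1)\mid s,a].
$$
The last two terms add up to $\mathbb V_\pi(G\mid s,a)$, so the definitions agree.

### Off-policy Corrections in RL

For a behaviour policy $\mu$, let $\rho_k:=\pi(A_k|S_k)/\mu(A_k|S_k)$ and $\rho_{0:k}:=\rho_0\cdots\rho_k$, with $\rho_{0:-1}:=1$. Given a bounded measurable baseline $b$ and $\lambda\in[0,1]$, define
$$
G^{\mathrm{PDIS}}:=\sum_{k\ge0}\gamma^k\rho_{0:k}R_{k+1},\tag{1}
$$
$$
G^{b,\lambda}:=b(S_0)+\sum_{k\ge0}(\gamma\lambda)^k\rho_{0:k}\big(R_{k+1}+\gamma b(S_{k+1})-b(S_k)\big).\tag{2}
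$$
The theorem of GHB assumes untruncated ratios, in which case their return $G^{\mathrm{TIS},\lambda}$ is $G^{v,\lambda}$. When $\mu=\pi$, both $G^{\mathrm{PDIS}}$ and $G^{\mathrm{TIS},1}$ equal $G$.

### Variance reduction

**The behaviour policy.** Let $z(s):=\mathbb E_{a\sim\pi}\sqrt{\hat q(s,a)}$ and
$$
\hat\mu(da|s):=\pi(da|s)\,\sqrt{\hat q(s,a)}\,/\,z(s),\tag{3}
$$
so that $\rho=z/\sqrt{\hat q}$. Where $z(s)=0$, take $\hat\mu=\pi$ and $\rho=1$.

The measure $\rho\hat\mu$ is $\pi$, except that it may omit actions with $\hat q=0$. Those actions have $q=0$, because $q^2\le\hat q$. Hence, at every state,
$$
\rho\hat\mu\le\pi,\qquad \mathbb E_{a\sim\hat\mu}[\rho q]=v,\qquad \rho^2\hat q=z^2\quad\hat\mu\text{-a.s.}\tag{4}
$$

**The gain.** Put $c:=m-z^2=\mathbb V_{a\sim\pi}(\sqrt{\hat q})\ge0$, and for $f\ge0$ let
$$
(\mathcal Kf)(s):=\gamma^2\,\mathbb E_{\hat\mu}[\rho_0^2f(S_1)\mid s].
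$$
GHB specify $\epsilon$ by the recursion $\epsilon=c+\mathcal K\epsilon$. We take the solution obtained by unrolling it,
$$
\epsilon_0:=0,\qquad \epsilon_{n+1}:=c+\mathcal K\epsilon_n,\qquad \epsilon:=\lim_n\epsilon_n=\sum_{k\ge0}\mathcal K^kc.\tag{5}
$$
This is the least non-negative solution, and in a finite MDP it is the only real solution (Remark 2). Their Theorem 2 asserts that
$$
\mathbb V_{\hat\mu}(G^{\mathrm{TIS},1}\mid s)\le\mathbb V_\pi(G^{\mathrm{TIS},1}\mid s)-\epsilon(s).\tag{6}
$$

**Example.** Inequality (6) fails for every $\gamma$. Fix $x\in(0,1)$. At a state $s$, let $\pi$ choose uniformly between two actions with rewards $1\pm x$. Both lead to an absorbing state with one action and zero reward. At $s$,
$$
v=z=1,\qquad \hat q=(1\pm x)^2,\qquad \hat\mu_\pm=\tfrac12(1\pm x),\qquad \sigma^2=c=\epsilon=x^2.
$$
The right side of (6) is therefore $0$. If the actions are sampled with probabilities $\mu_\pm>0$, then $G^{\mathrm{TIS},1}=1\pm x/(2\mu_\pm)$, so
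$$
\mathbb V_\mu(G^{\mathrm{TIS},1}\mid s)=\frac{x^2}{4\mu_+\mu_-}\ge x^2.
$$
Under $\hat\mu$ this is $x^2/(1-x^2)$. Thus $\hat\mu$ *raises* the variance, by an arbitrarily large factor. No other policy covering $\pi$ attains the bound either, so a correction that keeps the estimator must change $\epsilon$ as well as $\hat\mu$.

The slip is in Lemma 4 of GHB, where $\mathbb E_\mu[\rho_0]=1$ is used after conditioning on $A_0$. The conditional mean of $G^{\mathrm{TIS},1}$ is $v+\rho_0(q-v)$, but the proof continues with $\rho_0q$. That is the conditional mean of $G^{\mathrm{PDIS}}$, so the variance recursion they go on to analyse is the one for (1). Without truncation, (1) is also what their REINFORCE listing computes under the name $G^{\mathrm{TIS},\lambda}$.

## Off-policy TD($\lambda$)

We begin with $\lambda=1$ and no baseline, where the bound holds with $\hat\mu$, $c$ and $\epsilon$ unchanged.

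**Theorem 1 (Variance Reduction).** *For every state $s$ and every $\gamma\in[0,1)$, we have $\mathbb E_{\hat\mu}[G^{\mathrm{PDIS}}\mid s]=v(s)$ and*
$$
\mathbb V_{\hat\mu}(G^{\mathrm{PDIS}}\mid s)\le\mathbb V_\pi(G\mid s)-\epsilon(s).
$$

Appendix A.1 contains the proof. The idea is that sampling one action from $\hat\mu$ preserves the mean and replaces the second moment $m$ by $z^2=m-c$. Doing so for $n$ steps saves $\epsilon_n$.

The appendix of GHB also asserts equality, by uniqueness of a fixed point. Contraction is verified there only for $\mu=\pi$, and $\mathcal K$ need not contract the supremum norm: in the example, $(\mathcal K1)(s)=\gamma^2/(1-x^2)$. Equality holds nonetheless, because $\mathcal K$ contracts when measured against $\sigma$.

**Theorem 2 (Exactness).** *We have $\mathcal K\sigma\le\gamma\sigma$, and the bound in Theorem 1 is an equality.*

This is proved in Appendix A.2.

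**Returns with a baseline.** To keep the estimator (2), we measure the second moment around the baseline:
$$
\hat q_{b,\lambda}(s,a):=\mathbb E_\pi\big[(G^{b,\lambda}-b(s))^2\mid s,a\big].
$$
Define $\hat\mu_{b,\lambda}$ and $\epsilon_{b,\lambda}$ as in (3) and (5), with $\hat q_{b,\lambda}$ in place of $\hat q$ and $\gamma\lambda$ in place of $\gamma$ throughout.

**Theorem 3 (TD($\lambda$) Returns).** *For every bounded measurable $b$, every $\lambda\in[0,1]$ and every $s$,*
$$
\mathbb V_{\hat\mu_{b,\lambda}}(G^{b,\lambda}\mid s)=\mathbb V_\pi(G^{b,\lambda}\mid s)-\epsilon_{b,\lambda}(s).
$$
*The mean of $G^{b,\lambda}$ is the same under both policies, and equals $v(s)$ if $b=v$ or $\lambda=1$.*

Appendix A.3 derives this by a change of reward. The case $b=v$ is the guarantee for $G^{\mathrm{TIS},\lambda}$. In the example it selects $\pi$ itself, which we saw is the best covering policy for that estimator.

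## Conclusion

Variance reduction under $\hat\mu$ follows from the identity $\rho^2\hat q=z^2$ and one induction. The same argument covers TD($\lambda$) returns, provided the behaviour policy is built from the second moment of the quantity that is actually reweighted. These results concern exact moments and untruncated ratios, and do not contradict the experiments of GHB. Whether the recentred policy improves their algorithm in practice remains to be tested.

## A Technical Proofs

We write $\mathbb E_s$ for $\mathbb E_{\hat\mu}[\,\cdot\mid s]$. A prime marks the same quantity computed from time $1$ onwards, as in $G=R_1+\gamma G'$.

### A.1 Proof of Theorem 1

**Theorem 1 (restated).** *$\mathbb E_s[G^{\mathrm{PDIS}}]=v(s)$ and $\mathbb V_{\hat\mu}(G^{\mathrm{PDIS}}\mid s)\le\sigma^2(s)-\epsilon(s)$.*

*Proof.* The $n$-step returns
$$
X_n:=\sum_{k<n}\gamma^k\rho_{0:k}R_{k+1}+\gamma^n\rho_{0:n-1}v(S_n)
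$$
satisfy $X_0=v(S_0)$ and $X_{n+1}=\rho_0(R_1+\gamma X_n')$. Since $\rho\hat\mu\le\pi$, the series (1) converges absolutely, almost surely and in $L^1$, and
$$
\mathbb E_s\big|G^{\mathrm{PDIS}}-X_n\big|\le2\sum_{k\ge n}\gamma^k\,\mathbb E_\pi\big[|R_{k+1}|\mid s\big]\longrightarrow0.\tag{7}
$$

We show by induction that, for all $s$,
$$
\mathbb E_s[X_n]=v(s),\qquad \mathbb E_s[X_n^2]+\epsilon_n(s)\le m(s).\tag{8}
$$
The case $n=0$ holds because $v^2\le m$. For the step, condition on $(A_0,S_1)$ and apply (8) at $S_1$. This gives $\mathbb E_s[X_{n+1}]=\mathbb E_s[\rho_0q(s,A_0)]=v(s)$ by (4), and
$$
\begin{aligned}
\mathbb E_s[X_{n+1}^2]+\mathcal K\epsilon_n(s)
&=\mathbb E_s\big[\rho_0^2\big((R_1+\gamma X_n')^2+\gamma^2\epsilon_n(S_1)\big)\big]\\
&\le\mathbb E_s\big[\rho_0^2\big(R_1^2+2\gamma R_1v(S_1)+\gamma^2m(S_1)\big)\big]&&\text{(by (8))}\\
&=\mathbb E_s\big[\rho_0^2\,\hat q(s,A_0)\big]&&\text{(square }G=R_1+\gamma G'\text{)}\\
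&=z^2(s)=m(s)-c(s)&&\text{(by (4)).}
\end{aligned}\tag{9}
$$
As $\epsilon_{n+1}=c+\mathcal K\epsilon_n$, the induction is complete.

By (7), $\mathbb E_s[G^{\mathrm{PDIS}}]=v(s)$, and $X_n\to G^{\mathrm{PDIS}}$ almost surely along a subsequence. Fatou's lemma and (8) give $\mathbb E_s[(G^{\mathrm{PDIS}})^2]+\epsilon(s)\le m(s)$. Subtract $v^2(s)$. ∎

**Remark 1.** Bounded rewards are not essential here. The same proof applies whenever $\sum_k\gamma^k|R_{k+1}|$ has a finite second moment under $\pi$ from each state.

### A.2 Proof of Theorem 2

**Theorem 2 (restated).** *$\mathcal K\sigma\le\gamma\sigma$, and $\mathbb V_{\hat\mu}(G^{\mathrm{PDIS}}\mid s)=\sigma^2(s)-\epsilon(s)$.*

*Proof.* Fix $s$ and let $w(a):=\mathbb V_\pi(G\mid s,a)=\hat q-q^2$. Conditioning on $S_1$ gives $w(a)\ge\gamma^2\mathbb E[\sigma^2(S_1)\mid s,a]$. By Jensen's inequality,
$$
\mathcal K\sigma(s)\le\gamma\,\mathbb E_{a\sim\hat\mu}[\rho^2\sqrt w].
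$$
If $z(s)=0$, the right side vanishes. Otherwise put $u:=w/\hat q\in[0,1]$, with $u:=0$ where $\hat q=0$. Then $|q|=\sqrt{\hat q}\sqrt{1-u}$, so Cauchy–Schwarz gives $v^2\le m\,(1-\mathbb E_{a\sim\pi}u)$, that is, $m\,\mathbb E_{a\sim\pi}u\le\sigma^2$. Using (3) and $z^2\le m$,
$$
\mathbb E_{a\sim\hat\mu}[\rho^2\sqrt w]=z\,\mathbb E_{a\sim\pi}\sqrt u\le\sqrt{m\,\mathbb E_{a\sim\pi}u}\le\sigma(s).
$$
This proves $\mathcal K\sigma\le\gamma\sigma$.

Now let
$$
D(s):=m(s)-\mathbb E_s[(G^{\mathrm{PDIS}})^2]=\sigma^2(s)-\mathbb V_{\hat\mu}(G^{\mathrm{PDIS}}\mid s).
$$
By Theorem 1, $0\le D\le\sigma^2$. Since $G^{\mathrm{PDIS}}=\rho_0\big(R_1+\gamma(G^{\mathrm{PDIS}})'\big)$, we may repeat (9) with $G^{\mathrm{PDIS}}$ in place of both $X_n$ and $X_{n+1}$, and $D$ in place of $\epsilon_n$. Every line is then an equality, so $D=c+\mathcal KD$. Iterating gives $D=\epsilon_n+\mathcal K^nD$, where
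$$
0\le\mathcal K^nD\le\|\sigma\|_\infty\,\mathcal K^n\sigma\le\gamma^n\|\sigma\|_\infty^2\longrightarrow0.
$$
Hence $D=\epsilon$. ∎

**Remark 2.** In a finite MDP, $f=c+\mathcal Kf$ has only one real solution. The difference $h$ of two solutions satisfies $h=\mathcal Kh$. From each state of $N:=\{\sigma=0\}$ the return is almost surely constant, so $\rho=1$ there. Since $\mathcal K\sigma\le\gamma\sigma$, the matrix $\mathcal K$ has no non-zero entries leading out of $N$. Thus $\max_N|h|\le\gamma^2\max_N|h|$, and $h$ vanishes on $N$. It follows that $|h|\le C\sigma$ for some $C$, and so $|h|=|\mathcal K^nh|\le C\gamma^n\sigma\to0$.

### A.3 Proof of Theorem 3

**Theorem 3 (restated).** *Replacing $\pi$ by $\hat\mu_{b,\lambda}$ preserves the mean of $G^{b,\lambda}$ and lowers its variance by exactly $\epsilon_{b,\lambda}(s)$. The mean is $v(s)$ if $b=v$ or $\lambda=1$.*

*Proof.* By (2), $G^{b,\lambda}-b(S_0)$ is the PDIS return for the discount $\gamma\lambda$ and the bounded reward $r(s,a,s')+\gamma b(s')-b(s)$. The function $\hat q$ of that MDP is $\hat q_{b,\lambda}$. Apply Theorems 1 and 2 to it, noting that $b(S_0)$ is constant given $s$.

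It remains to identify the mean under $\pi$. If $b=v$, every TD error has mean zero. If $\lambda=1$, then (2) telescopes to $G$. ∎
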